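# Depth Cannot Replace Higher-Order Attention: Sharp Width Bounds for Smooth Networks on Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard attention combines two columns of its input at a time, while higher-order attention combines three or more. We ask whether many layers of order $k$ can efficiently replace one layer of order $k+1$. For smooth networks without positional encoding, the answer is negative for every $k$. We measure a network only by its width, the total number of scalars that it pools across columns. Its depth and feed-forward maps are unrestricted.

For $d\times n$ inputs with $d,n\ge s>k$, the width needed to compute all column-symmetric polynomials of degree $s$ is $\Theta_k\big(\binom{d+b}{b}\big)$, where $b=\lfloor s/(k+1)\rfloor$. We give an explicit bounded average of order $k+1$ that requires exponential width at order $k$, even for constant-error approximation on the unit polydisc. Exact simulation of one softmax head of order $k+1$ also requires exponential width. The proofs rest on the reduction of column-symmetric polynomials to power sums.

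## 1. Introduction

Networks on sets differ in how many elements they combine in one step. Deep Sets [19] sum a function of one element. Relation networks [14] and Transformers sum functions of pairs. Janossy pooling [11] and higher-order attention [13] sum functions of $k$-tuples. On $n$ elements such a step has $n^k$ terms, so one would like to trade a high order for additional layers.

Two results suggest that this trade is expensive. Zweig and Bruna [20] separated order one from order two exponentially, for analytic networks with a single pooling layer. Sanford, Hsu and Telgarsky [13] separated order two from order three for one attention layer, and conjectured that their separation persists at larger depth. Depth is an obstacle because, after one layer, each column carries information about all the others. Later pairwise steps can then create interactions of any order.

In this paper we settle the question for smooth networks without positional encoding, at every order and every depth. We determine the optimal width for polynomials of a given degree, up to a factor depending only on the order. Two rounds of pooling attain it. We also extend the exponential separation of [20] from one layer of order one to arbitrarily many layers of any fixed order. The conjecture of [13] concerns a discrete task at finite precision, and we do not resolve it in that form.

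Our starting point is the construction of Takeshita and Imaizumi [16]. They use attention only to form the power sums of the columns, and recover every column-symmetric polynomial from these sums by a recursion on rank. We apply the same reduction to the Taylor expansions of the *hidden features* of an arbitrary network. We then choose an input on which all power sums of low degree vanish. On this input, the leading interaction among $k+1$ groups of columns passes through a bottleneck whose size is proportional to the width, whatever the depth.

### 1.1. Related Works

#### 1.1.1. Width of Networks on Sets

Murphy et al. [11] introduced $k$-ary Janossy pooling. Wagstaff et al. [18] bounded the latent dimension of Deep Sets and raised the corresponding universality questions for general $k$. If the output map need only be continuous, then $2nd+1$ pooled scalars suffice already at order one [1]. An exponential bound on width therefore needs a regularity assumption.

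The closest work is that of Zweig and Bruna [20]. They consider analytic activations and complex inputs, and prove a constant-error lower bound exponential in $\min(d,\sqrt n)$ for one pooling layer of order one. The use of power sums and a rank argument for such a separation, and the choice of a complex domain, are theirs. Our bound is exponential in $\min(d,n)$ for each fixed order and has no depth restriction.

#### 1.1.2. Higher-Order Attention

The lower bound of [13] for the task Match3 applies to one layer at finite precision. Kozachinskiy et al. [9] obtained one-layer bounds without a precision assumption. Chen, Peng and Wu [4] proved bounds for several layers with a causal mask. Our networks are unmasked and have arbitrary real parameters, but do not use positional encoding.

#### 1.1.3. Algebraic Complexity and Tensor Ranks

Lower bounds for symmetric arithmetic circuits [5, 6] use symmetry in both rows and columns to produce inputs that small circuits cannot distinguish. Such inputs are unavailable here, since small networks of order one already separate all multisets [1]. The conversion to power sums, also known as the Binet–Minc identity, has been used in hardness proofs in [3, 7]. Recent work on general circuit lower bounds [2] addresses a different resource: our explicit targets have small circuits, and our networks compute their local maps for free.

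Partition rank was introduced by Naslund [12], following Tao's slice rank [17], and he computed it for diagonal tensors. We prove a version that tolerates constant relative error. It imposes linear conditions on one argument at a time, in the spirit of the comparison between analytic rank and partition rank [8, 10].

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$. The input is a $d\times n$ matrix $X=(x_1,\dots,x_n)$, and $x_{ci}$ is entry $c$ of column $x_i$. For $\alpha\in\mathbb N^d$ we use the usual multi-index notation $x^\alpha$, $|\alpha|$ and $\alpha!$. The entrywise product is $\odot$, and $e_1$ is the first coordinate vector.

The *cube* is $[0,1]^{d\times n}$. We write $\|\cdot\|_{\mathbb D}$ for the supremum norm on the polydisc $\{X\in\mathbb C^{d\times n}:|x_{ci}|<1\}$. Arrays and matrices carry the Frobenius inner product and norm $\|\cdot\|$. Throughout,
$$K=k+1,\qquad C_k=(k+3)2^k .$$

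### 1.3. Paper Organization

Section 2 defines the networks, and Section 3 states the results. Section 4 reduces them to three propositions, which are proved in Sections 5–7. Section 8 completes the proofs. Section 9 discusses the assumptions. Two elementary arguments are placed in the appendices.

## 2. Preliminaries

### 2.1. Networks of Order $k$

We list the pooled scalars one at a time and let each column remember everything it has received.

**Definition 1.** A *network of order $k$ and width $W$* starts from $h_i^0=x_i$. For $t=1,\dots,W$, it forms a scalar feature of one of two kinds:
$$u_i^t=\sum_{i_2,\dots,i_k\in[n]}\varphi_t\big(h_i^{t-1},h_{i_2}^{t-1},\dots,h_{i_k}^{t-1}\big)\qquad\text{(local)},$$
$$u_i^t=\sum_{i_1,\dots,i_k\in[n]}\varphi_t\big(h_{i_1}^{t-1},\dots,h_{i_k}^{t-1}\big)\qquad\text{(global)}.$$
It then sets $h_i^t=(h_i^{t-1},u_i^t)$. The output $F(X)$ is a function $\rho$ of the global features.

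The network is *regular at* $v\in[0,1]^d$ if $\varphi_1,\dots,\varphi_W,\rho$ are smooth near the arguments they receive on the input $(v,\dots,v)$. It is *regular* if this holds for some $v$. We write $F^{[r]}$ for the homogeneous part of degree $r$ in the Taylor expansion of $F$ at this base point.

Feed-forward layers, residual connections and layer normalization are absorbed into the maps $\varphi_t$. A softmax head with value dimension $m$ uses $m+1$ local features of order two, one of which is its denominator. Consider a Transformer without positional encoding that has $L$ layers, $h$ such heads per layer, and a mean-pooled readout of dimension $m'$. It is a network of order two and width
$$Lh(m+1)+m'.$$
It is regular if its activations are smooth. With ReLU activations, it is regular if some input $(v,\dots,v)$ makes every preactivation nonzero.

### 2.2. Column-Symmetric Polynomials

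A polynomial in $X$ is *column-symmetric* if permuting the columns leaves it unchanged. A family $(u_1,\dots,u_n)$ is *equivariant* if permuting the columns permutes the family in the same way. The *power sums* are
$$p_\alpha(X)=\sum_{i=1}^n x_i^\alpha ,$$
and $p(X)$ denotes their collection over $\alpha\ne0$.

**Lemma 1.**

(i) A column-symmetric polynomial of degree at most $s$ is a linear combination of products $p_{\alpha_1}\cdots p_{\alpha_\ell}$ with $|\alpha_1|+\dots+|\alpha_\ell|\le s$.

(ii) For an equivariant family of polynomials, there is one polynomial $U$ such that $u_i(X)=U(x_i,p(X))$ for all $i$.

Part (i) is classical and is the algebraic step in [16]. Appendix A proves both parts.

## 3. Width Bounds at Every Order and Depth

Let $W_k(s,d,n)$ be the least width with which regular networks of order $k$ can compute, on the cube, each column-symmetric polynomial of degree at most $s$.

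**Theorem 1.** Let $n\ge s\ge k+1$ and $b=\lfloor s/(k+1)\rfloor$. Then
$$\frac{1}{2C_k\,(k+1)!}\Big(\frac{d}{d+b}\Big)^2\binom{d+b}{b}\ \le\ W_k(s,d,n)\ \le\ \binom{d+b}{b}.$$
The upper bound uses two rounds of pooling and polynomial maps. The lower bound holds for a polynomial that has width one at order $k+1$.

For $d\ge b$, the two bounds differ by a factor depending only on $k$.

The next theorem gives an explicit target and allows an error. Let $b\ge1$, let $q\ge8$ be a power of two, and let $d\ge qb$. Index $qb$ of the rows by $[b]\times[q]$. Let $H$ be an orthogonal $q\times q$ matrix with entries $\pm q^{-1/2}$, and put $D_a(z)=\operatorname{diag}(z_{(a,1)},\dots,z_{(a,q)})$. Define
$$P(z)=e_1^\top H D_1(z)\,H D_2(z)\cdots H D_b(z)\,H e_1,$$
$$f_*(X)=\frac1{n^{K}}\sum_{i_1,\dots,i_K\in[n]}P(x_{i_1}\odot\cdots\odot x_{i_K}).$$
The polynomial $P$ is a multivariate form of the Rudin–Shapiro construction [15]. On the polydisc all its matrix factors are contractions, so $\|f_*\|_{\mathbb D}\le1$. The function $f_*$ is a single global feature of order $k+1$, and its kernel takes $O(bq(k+q))$ arithmetic operations. Put
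$$r=Kb,\qquad \varepsilon=\frac{6^{-K}}{2\sqrt q}.$$

**Theorem 2.** Let $n\ge Kb$. Let $F$ be the output of a regular network of order $k$ and width
$$W\le \frac{(\sqrt q/2)^b}{2kC_k}.$$
Then $\|F^{[r]}-f_*\|_{\mathbb D}>\varepsilon$. This has the following consequences.

(a) $F$ is not equal to $f_*$ on the cube.

(b) If the network is regular at $0$ and its germ there extends holomorphically to the polydisc, then $\|F-f_*\|_{\mathbb D}>\varepsilon$.

(c) Suppose the network is regular at $0$ and $F$ is $C^{r+1}$ on the cube. Suppose also that $\Lambda\ge1$ and $|\partial_\theta^{r+1}F(\theta V)|\le\Lambda$ for all $V$ in the cube and $\theta\in[0,1]$. Then
$$\sup_{[0,1]^{d\times n}}|F-f_*|\ \ge\ \Big(\frac{\varepsilon}{2\cdot32^r}\Big)^{r+1}\Lambda^{-r}.$$

Part (b) covers all networks whose maps are entire, with no bound on the weights.

Finally, we consider attention itself. Write $\langle z_1,\dots,z_K\rangle=\sum_{c=1}^d\prod_{j}(z_j)_c$. A softmax head of order $K$, with identity query and key maps and a scalar value, has outputs
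$$\operatorname{Att}_i(X)=\frac{\sum_{i_2,\dots,i_K}e^{\langle x_i,x_{i_2},\dots,x_{i_K}\rangle}\,x_{1i_2}\cdots x_{1i_K}}{\sum_{i_2,\dots,i_K}e^{\langle x_i,x_{i_2},\dots,x_{i_K}\rangle}} .$$

**Theorem 3.** Let $b=\min(\lfloor d/16\rfloor,\lfloor n/K\rfloor)\ge1$. Consider a network of order $k$ and width $W$ that is regular at $0$. If a smooth map $\psi$ satisfies $\psi(h_i^W)=\operatorname{Att}_i(X)$ for all $i$ and all $X$ in the cube, then
$$W+1\ge \frac{2^{b-2}}{kC_k}.$$

### 3.1. Examples

**Example 1.** Let $s=6$ and $n\ge6$. Pooling all power sums of degree at most six takes $\Theta(d^6)$ features. The optimal widths are $\Theta(d^3)$ at order one, $\Theta(d^2)$ at order two, and $\Theta(d)$ at order three. Additional layers do not change these exponents.

**Example 2.** Let $k=2$, $q=16$, $d=16b$ and $n\ge3b$. Then $f_*$ is an average over triples, is bounded by one, and has a kernel of size $O(d)$. Every pairwise network with entire maps and width at most $2^{d/16}/80$ has error greater than $1/1728$ on the polydisc.

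## 4. Proof Outline

Fix $b\ge1$ with $r=Kb\le n$. Translating all columns by the same vector preserves the order and width of a network. We therefore take the base point to be $0$ whenever we study Taylor expansions.

### 4.1. Clustered Inputs and Split Forms

Let $y_1,\dots,y_K$ be vectors of $d$ indeterminates, and put $y_0=0$. Let $\zeta=e^{2\pi\mathrm i/b}$ and $\mu=\lfloor n/r\rfloor$. We form a $d\times n$ matrix $Y$ as follows. For $j\in[K]$, *cluster $j$* consists of $\mu$ copies of each of the columns
$$y_j,\ \zeta y_j,\ \dots,\ \zeta^{b-1}y_j .$$
The remaining columns are zero and form cluster $0$.

Let $\mathcal R$ be the quotient of $\mathbb C[y_1,\dots,y_K]$ by the monomials whose degree in some $y_j$ exceeds $b$. It is graded by the $K$ degrees in $y_1,\dots,y_K$, and a *component* always refers to this multigrading. In $\mathcal R$, for $\alpha\ne0$,
$$p_\alpha(Y)=\begin{cases}\mu b\sum_{j=1}^K y_j^\alpha,&|\alpha|=b,\\[2pt] 0,&|\alpha|\ne b.\end{cases}\tag{1}$$
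Indeed, the roots of unity cancel when $|\alpha|<b$, and every summand is zero when $|\alpha|>b$.

For a smooth germ $G$, let $G(Y)\in\mathcal R$ be its Taylor polynomial of order $r$ evaluated at $Y$. Every monomial of total degree greater than $r$ vanishes in $\mathcal R$. Hence this evaluation respects sums, products and compositions, where an outer smooth map is replaced by its Taylor polynomial.

A *form* means a polynomial of multidegree $(b,\dots,b)$. Let $\operatorname{top}(G)$ be the component of $G(Y)$ of that multidegree. It depends only on $G^{[r]}$.

If a form $T$ is symmetric in its $K$ arguments, define
$$f_T(X)=\sum_{i_1,\dots,i_K\in[n]}T(x_{i_1},\dots,x_{i_K}).$$
Only tuples with one column from each nonzero cluster contribute to the top component. Since $\zeta^b=1$,
$$\operatorname{top}(f_T)=K!\,(\mu b)^K\,T.\tag{2}$$

**Definition 2.** A form is *split* if it has one of the following two shapes. Here $y_J=(y_l)_{l\in J}$, and the sets $J,J'$ are nonempty.

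1. $A(y_J)B(y_{J'})$, where $[K]=J\sqcup J'$.
2. $\sum_{a=0}^bA_a(y_j,y_J)B_a(y_j,y_{J'})$, where $[K]=\{j\}\sqcup J\sqcup J'$.

Each factor has degree $b$ in each of its arguments indexed by $J$ or $J'$. In the second shape, $A_a$ and $B_a$ have degrees $a$ and $b-a$ in $y_j$.

### 4.2. Summary of the Proofs

| Step | Tool | Section |
|---|---|---|
| Construct a narrow network | Power sums of degree at most $b$ | 5 |
| Write $\operatorname{top}(F)$ as a sum of few split forms | Lemma 1 and (1) | 6 |
| Separate split forms from diagonal arrays | Successive projections | 7 |
| Deduce the theorems | Dimension count and explicit targets | 8 |

The first proposition is the upper bound.

**Proposition 1.** If $s<K(b+1)$, every column-symmetric polynomial of degree at most $s$ is computed by a network of order $k$ and width $\binom{d+b}{b}$, with polynomial maps and two rounds of pooling.

The second proposition removes all dependence on depth.

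**Proposition 2.** If $F$ is the output of a regular network of order $k$ and width $W$, then $\operatorname{top}(F)$ is a sum of at most $C_kW$ split forms.

For the third, fix disjoint nonempty sets of rows $Q_1,\dots,Q_b$. Put $\Sigma=Q_1\times\dots\times Q_b$ and $N=|\Sigma|$. For $\sigma\in\Sigma$ write $z^\sigma=z_{\sigma(1)}\cdots z_{\sigma(b)}$. Given a form $S$, let $\widehat S(\sigma_1,\dots,\sigma_K)$ be its coefficient of $y_1^{\sigma_1}\cdots y_K^{\sigma_K}$. An array on $\Sigma^K$ is *flat diagonal* if it vanishes unless $\sigma_1=\dots=\sigma_K$ and all its diagonal entries have the same modulus.

**Proposition 3.** If $S$ is a sum of $w$ split forms and $\Delta$ is flat diagonal, then
$$\|\widehat S-\Delta\|^2\ge\Big(1-\frac{k\,w\,2^b}{\sqrt N}\Big)\|\Delta\|^2 .$$

## 5. Proof of Proposition 1

The first round computes $p_\alpha$ for $1\le|\alpha|\le b$. Each is a global feature with kernel $n^{1-k}x_{i_1}^\alpha$. There are $\binom{d+b}{b}-1$ of them.

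Expand the target by Lemma 1(i). Since $(k+1)(b+1)>s$, each product has at most $k$ factors of degree greater than $b$. It can therefore be written as $g\,p_{\beta_1}\cdots p_{\beta_\ell}$, where $\ell\le k$ and $g$ is a polynomial in the features of the first round. We have
$$g\,p_{\beta_1}\cdots p_{\beta_\ell}=\sum_{i_1,\dots,i_k\in[n]}n^{\ell-k}\,g\,x_{i_1}^{\beta_1}\cdots x_{i_\ell}^{\beta_\ell}.$$
Every state contains the features of the first round, so the summand is a polynomial in the $k$ states. Adding these kernels over all products gives one more global feature, which equals the target. ∎

## 6. Proof of Proposition 2

We construct an ideal with few generators, modulo which no column ever receives information from another cluster.

### 6.1. Features on the Clustered Input

The Taylor polynomials of $(u_1^t,\dots,u_n^t)$ form an equivariant family. By Lemma 1(ii), there is a polynomial $U_t$ such that the value of feature $t$ at a column $z$ of $Y$ is $U_t(z,p(Y))$. For a global feature, Lemma 1(i) lets us take $U_t$ independent of $z$.

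Define
$$u^{t,j}=U_t(y_j,p(Y)),$$
where $0\le j\le K$ if feature $t$ is local, and $j=0$ if it is global. Equation (1) has two consequences.

First, each component of $u^{t,j}$ has degree $0$ or $b$ in every $y_l$ with $l\ne j$. We define its *type* to be the set $J\subseteq[K]\setminus\{j\}$ of indices for which this degree is $b$.

Second, the substitution $y_j\mapsto\zeta^\nu y_j$ leaves $p(Y)$ unchanged. The value of a local feature at the column $\zeta^\nu y_j$ is therefore obtained from $u^{t,j}$ by this substitution. In particular, its components are scalar multiples of those of $u^{t,j}$.

Call a type *intermediate* if it is neither empty nor all of $[K]\setminus\{j\}$. Let $\mathcal I\subseteq\mathcal R$ be the ideal generated by all components of intermediate type of all the $u^{t,j}$. Its generators are multihomogeneous, so every component of an element of $\mathcal I$ also lies in $\mathcal I$.

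### 6.2. Induction over the Features

**Lemma 2.** Modulo $\mathcal I$, each local feature at a column of cluster $j$ is congruent to a polynomial in $y_j$ alone. Each global feature is congruent to a constant.

*Proof.* Assume the statement for all features before $t$. The columns of $Y$ have the same property. Thus each state $h_i^{t-1}(Y)$ is congruent to a vector involving only the variables of its own cluster. The Taylor polynomial of $\varphi_t$ preserves congruences.

Suppose feature $t$ is local, and let column $i$ belong to cluster $j$. Each summand defining $u_i^t$ uses $h_i^{t-1}$ and $k-1$ further states. Hence
$$u_i^t(Y)-E\in\mathcal I$$
for some $E$ whose monomials each involve at most $k-1$ of the vectors $y_l$ with $l\in[K]\setminus\{j\}$.

A component of type $[K]\setminus\{j\}$ involves at least $k$ of these vectors. The corresponding component of $E$ is zero, so this component of $u_i^t(Y)$ lies in $\mathcal I$. The components of intermediate type lie in $\mathcal I$ by construction. Only those of empty type remain, and they involve $y_j$ alone.

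Suppose feature $t$ is global. The same argument gives an $E$ whose monomials each involve at most $k$ of the $K=k+1$ vectors. Thus the component of $u^{t,0}$ of type $[K]$ lies in $\mathcal I$. All its other nonconstant components have intermediate type. ∎

### 6.3. Number of Split Forms

The output is a smooth function of the global features. By Lemma 2, $F(Y)$ is congruent to a constant, and so $\operatorname{top}(F)\in\mathcal I$. Write
$$\operatorname{top}(F)=\sum_\gamma\gamma\,B_\gamma ,$$
where $\gamma$ runs over the generators. We may take $B_\gamma$ to have the multidegree complementary to that of $\gamma$. No monomial of multidegree $(b,\dots,b)$ was removed in forming $\mathcal R$, so this is an identity of polynomials.

Let $\gamma$ be a component of $u^{t,j}$ of type $J$, and put $J'=[K]\setminus(J\cup\{j\})$. Both $J$ and $J'$ are nonempty. The generator involves only $y_j$ and $y_J$. It already has degree $b$ in each vector of $y_J$, so $B_\gamma$ involves only $y_j$ and $y_{J'}$.

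The terms with a fixed triple $(t,j,J)$ therefore add up to a split form. It has the first shape if $j=0$ and the second otherwise. The number of triples is at most
$$W\big[(2^K-2)+K(2^k-2)\big]\le C_kW.\qquad∎$$

## 7. Proof of Proposition 3

The *partition rank* of an array on $\Sigma^K$ is the least number of terms $A(\sigma_J)B(\sigma_{[K]\setminus J})$ that sum to it. Here $\emptyset\ne J\ne[K]$, and $J$ may vary from term to term.

### 7.1. Partition Rank of a Split Form

**Lemma 3.** If $S$ is split, then $\widehat S$ has partition rank at most $2^b\sqrt N$.

*Proof.* The first shape gives partition rank at most one. In the second shape, the $b$ distinct variables of $y_j^{\sigma_j}$ are divided between the two factors. Hence, for suitable arrays $A_\Gamma$ and $B_\Gamma$,
$$\widehat S(\sigma_1,\dots,\sigma_K)=\sum_{\Gamma\subseteq[b]}A_\Gamma\big(\sigma_j|_\Gamma,\sigma_J\big)\,B_\Gamma\big(\sigma_j|_{[b]\setminus\Gamma},\sigma_{J'}\big).$$
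Fix $\Gamma$. The numbers of possible values of $\sigma_j|_\Gamma$ and $\sigma_j|_{[b]\setminus\Gamma}$ have product $N$. By symmetry, assume that the first is at most $\sqrt N$. The summand equals
$$\sum_{\omega}A_\Gamma(\omega,\sigma_J)\cdot\Big[\mathbf 1\{\sigma_j|_\Gamma=\omega\}\,B_\Gamma\big(\sigma_j|_{[b]\setminus\Gamma},\sigma_{J'}\big)\Big].$$
Each of these at most $\sqrt N$ terms separates $J$ from $J'\cup\{j\}$. Summing over $\Gamma$ proves the lemma. ∎

### 7.2. Correlation with a Diagonal Array

**Lemma 4.** If an array $Z$ has partition rank at most $R$ and $\Delta$ is flat diagonal, then
$$|\langle Z,\Delta\rangle|^2\le\frac{kR}{N}\,\|Z\|^2\|\Delta\|^2 .$$

*Proof.* Regard the arrays as multilinear functions of $K$ vectors in $\mathbb C^N$. Write $Z=\sum_{\ell=1}^R A_\ell B_\ell$, where $A_\ell$ depends on the arguments in $J_\ell$ and $B_\ell$ on the others. Name the factors so that $K\notin J_\ell$. For $j\in[k]$, let $R_j$ count the terms with $\max J_\ell=j$. Then $\sum_jR_j=R$.

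Let $\xi_1,\dots,\xi_K$ be independent and uniform in $\{\pm1\}^N$. We define $\eta_1,\dots,\eta_k$ in turn. Once $\eta_1,\dots,\eta_{j-1}$ have been substituted, each $A_\ell$ with $\max J_\ell=j$ is a linear functional of argument $j$. Let $\Pi_j$ be the orthogonal projection onto the common kernel of these functionals, and set $\eta_j=\Pi_j\xi_j$. The projection $\Pi_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, and $\operatorname{rank}(\mathrm{Id}-\Pi_j)\le R_j$.

Every $A_\ell$ vanishes on the vectors $\eta_j$, so $Z(\eta_1,\dots,\eta_k,\xi_K)=0$. Telescoping gives
$$Z(\xi_1,\dots,\xi_K)=\sum_{j=1}^kZ\big(\eta_1,\dots,\eta_{j-1},(\mathrm{Id}-\Pi_j)\xi_j,\xi_{j+1},\dots,\xi_K\big).\tag{3}$$

Let $Z_j$ be the $N^{K-j}\times N$ matrix of $Z(\eta_1,\dots,\eta_{j-1},\cdot,\dots,\cdot)$, with columns indexed by argument $j$. Define $\Delta_j$ in the same way from $\Delta(\xi_1,\dots,\xi_{j-1},\cdot,\dots,\cdot)$. Multiply (3) by $\overline{\Delta(\xi_1,\dots,\xi_K)}$ and take expectations. In term $j$, average first over $\xi_j,\dots,\xi_K$. This yields
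$$\langle Z,\Delta\rangle=\sum_{j=1}^k\mathbb E\,\langle Z_j(\mathrm{Id}-\Pi_j),\Delta_j\rangle=\sum_{j=1}^k\mathbb E\,\langle Z_j,\Delta_j(\mathrm{Id}-\Pi_j)\rangle.\tag{4}$$

We bound the two factors. Since $j<K$, the columns of $\Delta_j$ have disjoint supports. Each has norm $\|\Delta\|/\sqrt N$, because the substituted entries are signs. Therefore
$$\|\Delta_j(\mathrm{Id}-\Pi_j)\|^2\le \frac{R_j}{N}\|\Delta\|^2 .$$
Next, for $j<k$ the matrix $Z_{j+1}$ is a rearrangement of the vector $Z_j\Pi_j\xi_j$. Hence
$$\mathbb E\|Z_{j+1}\|^2=\mathbb E\|Z_j\Pi_j\|^2\le\mathbb E\|Z_j\|^2 ,$$
and so $\mathbb E\|Z_j\|^2\le\|Z\|^2$ for all $j\le k$. Applying Cauchy–Schwarz to (4), we obtain
$$|\langle Z,\Delta\rangle|\le\|Z\|\|\Delta\|\sum_{j=1}^k\sqrt{R_j/N}\le\|Z\|\|\Delta\|\sqrt{kR/N}.\qquad∎$$

By Lemma 3, the array $\widehat S$ in Proposition 3 has partition rank $R\le w2^b\sqrt N$. By Lemma 4, the squared distance from $\Delta$ to the span of $\widehat S$ is at least $(1-kR/N)\|\Delta\|^2$. This proves Proposition 3. ∎

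## 8. Combining the Propositions to Prove the Theorems

We use one observation twice. If a regular network equals a homogeneous polynomial $f$ of degree $r$ on the cube, then $F^{[r]}=f$ at any base point. Indeed, the two Taylor series agree there, and translation does not change the highest-degree part of a polynomial.

### 8.1. Proof of Theorem 1

Proposition 1 gives the upper bound. For the lower bound, put
$$M=\binom{d+b}{b},\qquad M_0=\binom{d+b-1}{b}=\frac{d}{d+b}\,M .$$
These count the monomials in $d$ variables of degree at most $b$ and exactly $b$, respectively.

A split form of the first shape is specified by at most $2M_0^{K-1}$ coefficients. One of the second shape is specified by at most $M(M_0^{|J|}+M_0^{|J'|})$ coefficients, where $|J|,|J'|\le K-2$. Both numbers are at most $2MM_0^{K-2}$. There are finitely many choices of shapes and index sets. Hence the sums of at most $C_kW$ split forms lie in a complex algebraic set of dimension at most
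$$2C_kW\,MM_0^{K-2}.$$

Let $W$ be the least width that suffices for every $f_T$ with $T$ a real symmetric form. These polynomials have degree at most $Kb\le s$, so $W\le W_k(s,d,n)$. By Proposition 2 and (2), the algebraic set above contains every real symmetric form. It therefore contains their Zariski closure, the space of complex symmetric forms. This space has dimension
$$\binom{M_0+K-1}{K}\ge \frac{M_0^K}{K!}.$$
Comparing dimensions gives $W\ge M_0^2/(2C_kK!\,M)$, which is the stated bound. Some $f_T$ requires this width, and every $f_T$ is a single global feature of order $K$. ∎

### 8.2. Proof of Theorem 2

Take $Q_a=\{a\}\times[q]$, so that $N=q^b$. Expanding the matrix product gives
$$P(z)=\sum_{\sigma\in\Sigma}c_\sigma z^\sigma,\qquad |c_\sigma|=q^{-(b+1)/2}.$$
Let $T=P(y_1\odot\dots\odot y_K)$. Then $\widehat T$ is flat diagonal and $\|\widehat T\|=q^{-1/2}$. Since $\mu\ge n/(2Kb)$, equation (2) gives
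$$\operatorname{top}(f_*)=\lambda T,\qquad \lambda=K!\Big(\frac{\mu b}{n}\Big)^K\ge\frac{K!}{(2K)^K}\ge(2e)^{-K}>6^{-K}.$$

Let $S=\operatorname{top}(F)$. Propositions 2 and 3, with the assumption on $W$, imply
$$\|\widehat S-\lambda\widehat T\|^2\ge\frac{\lambda^2}{2q}>\varepsilon^2 .$$

Now let the entries of $y_1,\dots,y_K$ be independent and uniform on the unit circle. Then $Y$ lies in the closed polydisc. The entries of $\widehat S-\lambda\widehat T$ are coefficients of distinct monomials in the polynomial $(F^{[r]}-f_*)(Y)$. By Parseval's identity,
$$\|F^{[r]}-f_*\|_{\mathbb D}\ge\|\widehat S-\lambda\widehat T\|>\varepsilon .$$

Part (a) follows from the observation at the start of this section. For (b), Cauchy's formula gives
$$(F^{[r]}-f_*)(X)=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ir\theta}(F-f_*)(e^{\mathrm i\theta}X)\,d\theta ,$$
so $\|F-f_*\|_{\mathbb D}\ge\|F^{[r]}-f_*\|_{\mathbb D}$. Part (c) is proved in Appendix B. ∎

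### 8.3. Proof of Theorem 3

With one more global feature, the network computes
$$F(X)=\sum_i x_{1i}\operatorname{Att}_i(X).$$
Expanding the exponentials, with $p_0=n$, we have
$$x_{1i}\operatorname{Att}_i(X)=\frac{\sum_\alpha x_i^{\alpha+e_1}\,p_{\alpha+e_1}^k/\alpha!}{\sum_\alpha x_i^{\alpha}\,p_\alpha^k/\alpha!}.$$
Evaluate this at $Y$. By (1), only $|\alpha|=b-1$ survives in the numerator. The denominator is $n^k$ plus terms with $|\alpha|=b$. The product of such a term with the numerator has degree at least $2b$ in the variables of column $i$, so it vanishes in $\mathcal R$. We may thus replace the denominator by $n^k$. Summing over $i$ gives
$$F(Y)=n^{-k}\sum_{|\alpha|=b-1}\frac{p_{\alpha+e_1}(Y)^K}{\alpha!},$$
and hence
$$\operatorname{top}(F)=\frac{K!\,(\mu b)^K}{n^k}\sum_{|\alpha|=b-1}\frac1{\alpha!}\prod_{j=1}^Ky_j^{\alpha+e_1}.$$

Choose $Q_1=\{1\}$ and disjoint sets $Q_2,\dots,Q_b$ of sixteen other rows each. Then $N=16^{b-1}$. Every selected monomial has $\alpha!=1$, so the array $\widehat S$ of $S=\operatorname{top}(F)$ is nonzero and flat diagonal. Propositions 2 and 3, applied with $\Delta=\widehat S$, give
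$$kC_k(W+1)2^b\ge\sqrt N=4^{b-1}.\qquad∎$$

## 9. Discussions

### 9.1. Order vs. Depth

Theorem 1 has a simple reading in terms of power sums. Once the power sums of low degree are known, one step of order $k$ can multiply $k$ further power sums without pooling them individually. A general combination of products of $k+1$ power sums of degree $b$ admits no such saving. For $d\ge b$, it requires a constant fraction, depending on $k$, of the width needed to pool them all. Proposition 2 shows that additional layers cannot avoid this cost.

### 9.2. Discussion on Regularity

Some regularity is necessary. By [1], there are $2nd+1$ smooth features of order one that separate all multisets of columns. Every continuous invariant function on the cube is a continuous function of them, and that outer function can be approximated by polynomials. Thus width $2nd+1$ suffices for uniform approximation on the real cube when derivatives are unrestricted. In particular, the dependence on $\Lambda$ in Theorem 2(c) cannot be removed altogether. We do not claim that its exponent is optimal.

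### 9.3. Discussion on Positional Encoding and Pair States

With positional encoding, $nd$ global features can copy the entire input to the output map. A lower bound in that setting must charge for the feed-forward computation, which ours does not.

Our networks also store states only on single columns. If they stored states on pairs, the two factors of a split form could share two clusters, and the count in Lemma 3 would give no saving. The results here do not cover such architectures.

## Appendix A. Proof of Lemma 1

For nonzero $\alpha_1,\dots,\alpha_\ell$, the monomial column-symmetric polynomial of rank $\ell$ is
$$m_{\alpha_1,\dots,\alpha_\ell}=\sum_{i_1,\dots,i_\ell\ \text{distinct}}x_{i_1}^{\alpha_1}\cdots x_{i_\ell}^{\alpha_\ell}.$$
Averaging monomials over column permutations shows that these polynomials and the constants span the column-symmetric polynomials, degree by degree.

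In the product with $p_\beta$, the new index either differs from all previous indices or equals exactly one of them. This gives the rank recursion of [16]:
$$m_{\alpha_1,\dots,\alpha_\ell,\beta}=m_{\alpha_1,\dots,\alpha_\ell}\,p_\beta-\sum_{a=1}^\ell m_{\alpha_1,\dots,\alpha_a+\beta,\dots,\alpha_\ell}.$$
It preserves total degree, so induction on the rank proves (i).

For (ii), expand $u_1$ in monomials of $x_1$. The coefficients are symmetric in $x_2,\dots,x_n$. By (i), they are polynomials in the sums $p_\alpha-x_1^\alpha$. Hence $u_1=U(x_1,p(X))$ for some polynomial $U$. Exchanging columns $1$ and $i$ gives the formula for $u_i$. ∎

## Appendix B. Proof of Theorem 2(c)

We use Chebyshev's bound on the leading coefficient. If a real polynomial of degree at most $r$ is bounded in modulus by $B$ on an interval of length $\tau$, then its coefficient of degree $r$ has modulus at most $(4/\tau)^rB$.

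Let $\delta$ be the supremum of $|F-f_*|$ on the cube, and put $G=F^{[r]}-f_*$. Fix $0<\tau\le1$ and $V$ in the cube. The Taylor polynomial of order $r$ of $\theta\mapsto(F-f_*)(\theta V)$ is bounded by $\delta+\Lambda\tau^{r+1}$ on $[0,\tau]$. Its coefficient of degree $r$ is $G(V)$. Hence, on the cube,
$$|G|\le B_0:=(4/\tau)^r(\delta+\Lambda\tau^{r+1}).$$

For $V\in[-1,1]^{d\times n}$, apply the same bound to $\theta\mapsto G(\frac12\mathbf 1+\theta V)$ on $[-\frac12,\frac12]$, where $\mathbf 1$ is the all-ones matrix. This gives $|G(V)|\le4^rB_0$.

For $X$ in the polydisc, the trigonometric polynomial $\theta\mapsto G(\operatorname{Re}(e^{\mathrm i\theta}X))$ has coefficient $2^{-r}G(X)$ at frequency $r$. Therefore
$$\varepsilon<\|G\|_{\mathbb D}\le8^rB_0=(32/\tau)^r\delta+32^r\Lambda\tau .$$
Taking $\tau=\varepsilon/(2\cdot32^r\Lambda)$ yields $\delta\ge\frac\varepsilon2(\tau/32)^r$, which is the stated bound. ∎
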